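\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Hunt--Krener Error Bound\\ for the Patchy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Hunt and Krener for the patchy
approximation of the stationary Hamilton-Jacobi-Bellman equation. The setting is
theirs: the dynamics is affine and the Lagrangian quadratic in the control, the
state cost is nondegenerate at the origin, and the optimal cost is a smooth strict
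Lyapunov function. As in their work, the patches have size $O(h)$ and the bound
covers a number of consecutive steps of order $\log(1/h)$. One estimate, read off
from the equation satisfied by the error, replaces their four truncation and
Lipschitz theorems. The constants remain bounded when the patch at the origin
shrinks in proportion to $h$.
\end{abstract}

\section{Introduction}
This paper concerns the accuracy of a numerical method for the infinite horizon
optimal control problem
\begin{equation}\label{eq:problem}
\pi(x_0)=\min_u\int_0^\infty \Bigl(q(x)+\tfrac12 r(x)u^2\Bigr)\,dt,
\qquad \dot x=f(x)+g(x)u,\quad x(0)=x_0,
\end{equation}
with state $x\in\R^n$ and control $u\in\R$. The patchy method begins with the
Taylor polynomial $\pi^0$ of the optimal cost $\pi$ at the origin. It then moves
outward in steps of length at most $h$, producing polynomials
$\pi^1,\pi^2,\dots$ of the same degree $d+1$, each used on its own patch of the
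state space.

Hunt and Krener \cite[Theorem 3.6 and \S\S4--7]{HK} showed, under the assumptions
recalled in \S\ref{sec:assumptions} and for $i$ not too large, that the partial
derivatives of order $k$ of $\pi-\pi^i$ on the $i$th patch are bounded by
\begin{equation}\label{eq:HK}
K\Bigl(\frac{L^i-1}{L-1}+1\Bigr)h^{d+2-k}.
\end{equation}
We prove this bound in Theorem~\ref{thm:main} by elementary calculus, without
using any of their lemmas.

\subsection{The Hamilton-Jacobi-Bellman equation}
A smooth optimal cost $\pi$ and its optimal feedback $\kappa$ satisfy the
Hamilton-Jacobi-Bellman (HJB) equations
\begin{equation}\label{eq:pair}
\nabla\pi\cdot(f+g\kappa)+q+\tfrac12 r\kappa^2=0,
\qquad g\cdot\nabla\pi+r\kappa=0.
\end{equation}
Eliminating $\kappa$ leaves $H(x,\nabla\pi(x))=0$, where
\[
H(x,p)=q(x)+f(x)\cdot p-\tfrac12p^TS(x)p,\qquad S=gg^T/r .
\]
Write $a=f+g\kappa=f-S\nabla\pi$ for the optimal closed loop vector field. Because
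$H$ is quadratic in $p$, we have the exact expansion
\begin{equation}\label{eq:identity}
H(x,\nabla\pi(x)+w)=a(x)\cdot w-\tfrac12w^TS(x)w,\qquad w\in\R^n .
\end{equation}

\subsection{Earlier work and the idea of the proof}
The series solution at the origin is due to Al'brekht \cite{Albrekht} and was
justified by Lukes \cite{Lukes}. Navasca and Krener \cite{NK} introduced the
patchy method, which continues this series by the Cauchy-Kovalevskaya recursion
\cite{John}. The variant studied here is that of \cite{HK}. Its accuracy is also
the subject of Hunt's thesis \cite{Hunt}, which we have not consulted; we know of
no other proof of \eqref{eq:HK}. Aguilar and Krener developed related methods for
output regulation \cite{AK1} and for discrete time problems \cite{AK2}.

The proof in \cite{HK} bounds a local truncation error and verifies a Lipschitz
condition, each separately for first and for higher derivatives. The higher order
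arguments compare quantities computed in two different orthonormal frames. They
therefore need an invariance result for the algorithm, a construction of nearly
aligned frames, and perturbation bounds for Kronecker products.

We compare each new polynomial directly with $\pi$, in the frame that the
algorithm itself has chosen. By \eqref{eq:identity}, the error satisfies a first
order equation with no source term, through order $d$ at the patch point. This
equation bounds the derivatives that the algorithm computes, and the remaining
derivatives are copied with their errors unchanged. There is no second frame, and
no separation of truncation error from stability.

The weights $h^{d+2-k}$, the induction along the patch points, and the distinction
between characteristic and non characteristic derivatives come from \cite{HK}.
The identity \eqref{eq:identity} is the familiar completion of the square of
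optimal control. Estimating the error from the HJB residual is also a standard
idea; see \cite{Liu,Saluzzi} for recent versions that integrate the residual along
trajectories.

\section{Description of the patchy method}

\subsection{Assumptions on the optimal control problem}\label{sec:assumptions}
Let $d\ge1$, and let the computational domain $X_c$ be a compact neighborhood of
the origin. We make the assumptions of \cite[\S2.1]{HK}:
\begin{enumerate}
\item $f,g,q,r$ and $\pi$ are of class $C^{d+2}$ on $X_c$, that is, on an open set
containing it.
\item $q\ge0$ and $r>0$ on $X_c$.
\item $f(0)=0$, the pair $(Df(0),g(0))$ is stabilizable, and
$q(x)=\frac12x^TQx+O(\norm{x}^3)$ with $Q$ positive definite.
\item $\pi$ is a strict Lyapunov function: $a\cdot\nabla\pi<0$ on
$X_c\setminus\{0\}$.
\end{enumerate}
As in \cite{HK}, the optimal cost solves \eqref{eq:pair} on $X_c$, and arithmetic
is exact. The Taylor expansion of $\pi$ at the origin begins with quadratic terms,
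and Al'brekht's method returns its truncation $\pi^0$ at degree $d+1$
\cite{Albrekht,Lukes}. Nothing else about that method will be used.

\subsection{Computing the polynomial at a new patch point}\label{sec:step}
One step takes a polynomial $P$ and a point $y\ne0$ and returns a polynomial
$P^+$, both of degree at most $d+1$. The derivatives of $P^+$ at $y$ are specified
as follows \cite[\S\S2.4--2.6]{HK}.
\begin{enumerate}
\item[(S1)] $P^+(y)=P(y)$ and $\nabla P^+(y)=\lambda\nabla P(y)$, where $\lambda$
is the positive root of $H(y,\lambda\nabla P(y))=0$.
\end{enumerate}
The computed optimal direction is $v=f(y)-S(y)\nabla P^+(y)$. Choose any
orthonormal coordinates whose first axis points along $v$, and use multi-index
notation in these coordinates.
\begin{enumerate}
\item[(S2)] The non characteristic derivatives are inherited:
$\partial^\alpha P^+(y)=\partial^\alpha P(y)$ if $\alpha_1=0$ and
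$2\le\abs\alpha\le d+1$.
\item[(S3)] The characteristic derivatives $\partial^\alpha\partial_1P^+(y)$ are
found from
\[
\partial^\alpha\bigl[H(x,\nabla P^+(x))\bigr]_{x=y}=0,\qquad 1\le\abs\alpha\le d .
\]
\end{enumerate}
The left side in (S3) is $\norm v\,\partial^\alpha\partial_1P^+(y)$ plus terms that
involve derivatives of $P^+$ of order at most $\abs\alpha$. Hence the step is
defined, order by order, as soon as (S1) has a unique positive root and $v\ne0$.

In \cite{HK}, rule (S3) is obtained by differentiating both equations in
\eqref{eq:pair}, with a polynomial $\kappa^+$ of degree $d$ as a second unknown.
The result is the same, since
\[
p\cdot(f+gu)+q+\tfrac12ru^2=H(x,p)+\frac{(g\cdot p+ru)^2}{2r}.
\]
Indeed, $(P^+,\kappa^+)$ satisfies \eqref{eq:pair} through order $d$ at $y$ exactly
when $H(x,\nabla P^+)$ vanishes through order $d$ there and $\kappa^+$ is the
Taylor polynomial of $-g\cdot\nabla P^+/r$.

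\section{Error bound for the patchy method}

\subsection{Consecutive patch points}
Fix a number $\sigma\ge1$, which controls the proportions of the patches.

\begin{definition}\label{def:chain}
A \emph{sequence of consecutive patch points} with step bound $h>0$ consists of
points $x^0=0,x^1,\dots,x^N$ of $X_c$ such that
\[
\norm{x^i-x^{i-1}}\le h\quad\text{and}\quad\norm{x^i}\ge h/\sigma,
\qquad 1\le i\le N .
\]
The polynomial $\pi^{i}$ is the result of the step of \S\ref{sec:step} with
$P=\pi^{i-1}$ and $y=x^{i}$. The $i$th patch may be any subset of $X_c$ within
distance $\sigma h$ of $x^i$.
\end{definition}

The patch points other than $x^0$ lie on the boundary of the initial patch $\A$,
called the Al'brekht patch, or outside it. So the lower bound on $\norm{x^i}$ holds
whenever $\A$ contains the ball of radius $h/\sigma$ about the origin.

\subsection{Notation}
We write $s\lesssim t$ if $s\le Ct$, where $C$ depends only on the control problem,
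$X_c$, $d$ and $\sigma$. The symbol $\norm{D^ke(x)}$ is the operator norm of the
$k$th derivative of $e$ as a $k$-linear form. In any orthonormal coordinates it
lies between the largest absolute value of a partial derivative of order $k$ and
$n^{k/2}$ times that value. We measure the error of a polynomial $P$ of degree at
most $d+1$ at a point $x$ by
\[
E(P,x)=\max_{0\le k\le d+1}\frac{\norm{D^k(P-\pi)(x)}}{h^{d+2-k}} .
\]
After multiplying $\pi$ by a cutoff function equal to one near $X_c$, we may
suppose that $\pi\in C^{d+2}(\R^n)$ and $\norm{D^{d+2}\pi}\le R$ everywhere, for
some $R>0$.

\subsection{Two estimates}
The first estimate moves the point and keeps the polynomial.

\begin{lemma}\label{lem:move}
If $\norm{x-y}\le\sigma h$, then $E(P,x)\le\exp(\sigma)\max\{E(P,y),R\}$.
\end{lemma}

\begin{proof}
Let $M=\max\{E(P,y),R\}$. Since $D^{d+2}P=0$, Taylor's theorem at $y$ gives
\[
\norm{D^k(P-\pi)(x)}\le\sum_{j=0}^{d+2-k}Mh^{d+2-k-j}\,\frac{(\sigma h)^j}{j!}
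\le\exp(\sigma)Mh^{d+2-k},
\]
where the last term of the sum bounds the remainder.
\end{proof}

The second keeps the point and changes the polynomial. It is proved in
\S\S\ref{sec:first}--\ref{sec:higher}.

\begin{lemma}\label{lem:step}
Under the assumptions of \S\ref{sec:assumptions} there are $B\ge1$ and
$0<\delta\le1$, depending only on the control problem, $X_c$, $d$ and $\sigma$,
with the following property. If $y\in X_c$, $\norm y\ge h/\sigma$ and
$E(P,y)h^d\le\delta$, then the step at $y$ is defined and
\[
E(P^+,y)\le B\,E(P,y).
\]
\end{lemma}

\subsection{Bound on the error of the optimal cost}

\begin{theorem}\label{thm:main}
Under the assumptions of \S\ref{sec:assumptions} there are $K,\delta>0$ and $L>1$,
depending only on the control problem, $X_c$, $d$ and $\sigma$, with the following
property. Let $x^0,\dots,x^N$ be consecutive patch points as in
Definition~\ref{def:chain}, with
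\begin{equation}\label{eq:range}
KL^{N-1}h^d\le\delta .
\end{equation}
Then $\pi^1,\dots,\pi^N$ are defined, and for $0\le i\le N$, $0\le k\le d+2$ and
every $x$ in the $i$th patch,
\begin{equation}\label{eq:main}
\norm{D^k(\pi-\pi^i)(x)}\le KL^ih^{d+2-k}
\le KL\Bigl(\frac{L^i-1}{L-1}+1\Bigr)h^{d+2-k}.
\end{equation}
\end{theorem}

\begin{proof}
Take $B$ and $\delta$ from Lemma~\ref{lem:step}, and put $K=R\exp(\sigma)$ and
$L=B\exp(\sigma)$. We show by induction that $\pi^i$ is defined and
\[
E(\pi^i,x)\le KL^i\qquad\text{whenever }\norm{x-x^i}\le\sigma h .
\]
For $i=0$ this follows from Lemma~\ref{lem:move}, because $E(\pi^0,0)=0$. If it
holds for some $i<N$, then in particular $E(\pi^i,x^{i+1})\le KL^i$. By
\eqref{eq:range} and Lemma~\ref{lem:step}, $\pi^{i+1}$ is defined and
$E(\pi^{i+1},x^{i+1})\le BKL^i$. Since $BKL^i\ge R$, Lemma~\ref{lem:move} gives the
claim for $i+1$.

This proves the first inequality in \eqref{eq:main} for $k\le d+1$. For $k=d+2$ the
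left side is at most $R$. The second inequality follows from
$L^i=(L-1)\frac{L^i-1}{L-1}+1$.
\end{proof}

\subsection{Comparison with the original statement}
\emph{Hypotheses.} Theorem 3.6 of \cite{HK} assumes a truncation bound and a
Lipschitz condition, which \S\S4--7 of that paper derive from the assumptions of
\S\ref{sec:assumptions}. Theorem~\ref{thm:main} is the combined result. The
conditional statement alone needs only Lemma~\ref{lem:move}. Its hypotheses, as
they are applied in \cite{HK}, give $m_{i+1}\le Lm_i+T$ while $m_i\le M_{\max}$,
where $m_i$ is $E(\pi^i,x^i)$ in an equivalent norm. As $m_0=0$, we get
$m_i\le T\frac{L^i-1}{L-1}$ in that range, and Lemma~\ref{lem:move} yields
\eqref{eq:HK}.

\emph{Number of steps.} The restriction on $N$ enters \cite{HK} through Lemma 3.5,
Theorem 4.1 and Definition 5.2. With the constants of that paper, it reads
\[
T\,\frac{L^N-1}{L-1}\le M_{\max},\qquad
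(\sqrt n\,L_{\mathrm{inh}}M_{\max}+T)\,h^{d+1}<\inf_{X_c\setminus\A}\norm{\nabla\pi}.
\]
The infimum is $O(h)$, since $x^1\in\partial\A$ and $\norm{x^1}\le h$. So these
conditions also bound $L^{N-1}h^d$, as \eqref{eq:range} does. Neither theorem
asserts convergence on a fixed domain as $h\to0$.

\emph{The Al'brekht patch.} The constants of \cite{HK} depend on $\A$. If $\A$
contains a ball of radius $\rho_0$ about the origin, then the condition
$\norm{x^i}\ge h/\sigma$ is automatic for $h\le\operatorname{diam}X_c$ once
$\sigma\ge(\operatorname{diam}X_c)/\rho_0$. Thus it costs no generality. Our
constants depend on $\A$ only through $\sigma$, so they do not change when $\A$
shrinks in proportion to $h$.

\section{Error in the first order partial derivatives}\label{sec:first}
We begin the proof of Lemma~\ref{lem:step} with three bounds on the exact solution.
Put $\ell(x,p)=q(x)+\frac12p^TS(x)p$, a sum of two nonnegative terms. On $X_c$,
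\begin{equation}\label{eq:exact}
\norm{\nabla\pi(x)}+\norm{a(x)}\lesssim\norm x,\qquad
\ell(x,\nabla\pi(x))\gtrsim\norm x^2,\qquad
\norm{a(x)}\gtrsim\norm x .
\end{equation}
The first holds because $\nabla\pi$ and $a$ are $C^1$ and vanish at the origin. The
second holds near the origin because $Q$ is positive definite. It holds on the rest
of $X_c$ by compactness and Assumption 4, since the HJB equation gives
$\ell(x,\nabla\pi)=-a\cdot\nabla\pi$. This equality and the first two bounds imply
the third.

Now let $P$ and $y$ be as in Lemma~\ref{lem:step}, and set
\[
\rho=\norm y,\qquad p=\nabla P(y),\qquad \eta=E(P,y)\,h^{d+1}.
\]
The hypotheses of the lemma and the compactness of $X_c$ give
\begin{equation}\label{eq:scales}
\norm{p-\nabla\pi(y)}\le\eta\le\delta h,\qquad h\lesssim\rho\lesssim1 .
\end{equation}
We shall decrease $\delta\le1$ three times; the implied constants do not depend on
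it. By \eqref{eq:exact} and \eqref{eq:scales}, $\norm p\lesssim\rho$ and
$\abs{\ell(y,p)-\ell(y,\nabla\pi(y))}\lesssim\rho\eta\lesssim\delta\rho^2$. Hence
$\ell(y,p)\gtrsim\rho^2$ for small $\delta$.

The positive roots in (S1) are the zeros on $(0,\infty)$ of
\[
\chi(\lambda)=\frac{H(y,\lambda p)}{\lambda}
=\frac{q(y)}{\lambda}+f(y)\cdot p-\frac\lambda2\,p^TS(y)p .
\]
Since $-\chi'(\lambda)\ge\min\{1,\lambda^{-2}\}\,\ell(y,p)$, this function is
strictly decreasing, and $-\chi'\ge c\rho^2$ on $(0,2]$ for a constant $c>0$. By
\eqref{eq:identity} with $w=p-\nabla\pi(y)$, we have $\abs{\chi(1)}\le C\rho\eta$
for a constant $C$. Put $t=C\eta/(c\rho)\lesssim\delta$. For small $\delta$ we have
$t<1$, and then $\chi(1-t)\ge0\ge\chi(1+t)$. So there is exactly one positive root
$\lambda$, it satisfies $\abs{\lambda-1}\le t$, and
\begin{equation}\label{eq:gradient}
\norm{\nabla P^+(y)-\nabla\pi(y)}\le t\norm p+\eta\lesssim\eta .
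\end{equation}
Finally, $v=a(y)-S(y)\bigl(\nabla P^+(y)-\nabla\pi(y)\bigr)$ differs from $a(y)$ by
$O(\delta\rho)$. For small $\delta$, \eqref{eq:exact} therefore gives
\begin{equation}\label{eq:speed}
\norm v\gtrsim\rho\gtrsim h .
\end{equation}
In particular $v\neq0$, and the step is defined.

\section{Error in the second and higher order partial derivatives}\label{sec:higher}
Let $e=P^+-\pi$ and $w=\nabla e$. The value $e(y)=(P-\pi)(y)$ is inherited, so
Lemma~\ref{lem:step} will follow from
\begin{equation}\label{eq:claim}
\norm{D^{k+1}e(y)}\lesssim\eta h^{-k},\qquad 0\le k\le d .
\end{equation}
The case $k=0$ is \eqref{eq:gradient}. Let $1\le k\le d$ and assume
\eqref{eq:claim} for the smaller values of $k$, so that
$\norm{\partial^\beta w(y)}\lesssim\eta h^{-\abs\beta}$ for $\abs\beta<k$. We work
in the coordinates chosen in \S\ref{sec:step}. These are orthonormal, so the
derivatives of $a$ and $S$ of order at most $d$ are bounded on $X_c$ independently
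of that choice.

By (S2), a non characteristic derivative of $e$ of order $k+1$ agrees at $y$ with
that of $P-\pi$. Its absolute value is at most $E(P,y)h^{d+1-k}=\eta h^{-k}$.

A characteristic derivative of order $k+1$ has the form
$\partial^\alpha\partial_1e$ with $\abs\alpha=k$. By (S3) and \eqref{eq:identity},
\[
\partial^\alpha\bigl[a\cdot w-\tfrac12w^TSw\bigr]_{x=y}=0 .
\]
Expand this by the Leibniz rule. The terms in which all $k$ derivatives fall on a
single factor $w$ add up to
\[
\bigl(a(y)-S(y)w(y)\bigr)\cdot\partial^\alpha w(y)
=v\cdot\partial^\alpha w(y)=\norm v\,\partial^\alpha\partial_1e(y).
\]
Every other term has a bounded coefficient and contains either one factor
$\partial^\beta w(y)$ with $\abs\beta<k$, or two such factors of total order at
most $k$. The induction hypothesis and $\eta\le h\lesssim1$ give
\[
\norm v\,\abs{\partial^\alpha\partial_1e(y)}
\lesssim\eta h^{1-k}+\eta^2h^{-k}\lesssim\eta h^{1-k}.
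\]
Dividing by $\norm v$ and using \eqref{eq:speed}, we obtain
$\abs{\partial^\alpha\partial_1e(y)}\lesssim\eta h^{-k}$. This proves
\eqref{eq:claim}, and completes the proofs of Lemma~\ref{lem:step} and
Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{10}

\bibitem{AK1}
{\sc C.~O. Aguilar and A.~J. Krener}, {\em Patchy solution of a
Francis--Byrnes--Isidori partial differential equation}, Internat. J. Robust
Nonlinear Control, 23 (2013), pp.~1046--1061.

\bibitem{AK2}
{\sc C.~O. Aguilar and A.~J. Krener}, {\em Numerical solutions to the Bellman
equation of optimal control}, J. Optim. Theory Appl., 160 (2014), pp.~527--552.

\bibitem{Albrekht}
{\sc E.~G. Al'brekht}, {\em On the optimal stabilization of nonlinear systems},
J. Appl. Math. Mech., 25 (1961).

\bibitem{Hunt}
{\sc T.~Hunt}, {\em A Proof of the Higher Order Accuracy of the Patchy Method for
Solving the Hamilton-Jacobi-Bellman Equation}, Ph.D. thesis, University of
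California, Davis.

\bibitem{HK}
{\sc T.~Hunt and A.~J. Krener}, {\em The patchy method for the infinite horizon
Hamilton-Jacobi-Bellman equation and its accuracy}, arXiv:1207.4232, 2012.

\bibitem{John}
{\sc F.~John}, {\em Partial Differential Equations}, 4th ed., Springer-Verlag, 1982.

\bibitem{Liu}
{\sc J.~Liu}, {\em Verifiable error bounds for physics-informed neural network
solutions of Lyapunov and Hamilton-Jacobi-Bellman equations}, arXiv:2603.19545,
2026.

\bibitem{Lukes}
{\sc D.~L. Lukes}, {\em Optimal regulation of nonlinear dynamical systems}, SIAM J.
Control, 7 (1969), pp.~75--100.

\bibitem{NK}
{\sc C.~Navasca and A.~J. Krener}, {\em Patchy solutions of Hamilton-Jacobi-Bellman
partial differential equations}, in Modeling, Estimation and Control,
Springer-Verlag, 2007.

\bibitem{Saluzzi}
{\sc L.~Saluzzi}, {\em The state-dependent Riccati equation in nonlinear optimal
control: analysis, error estimation and numerical approximation},
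arXiv:2503.01587, 2025.

\end{thebibliography}

\end{document}
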